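# Provable Fitting and Compression Phases in Dropout Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian dropout makes the mutual information (MI) between input and hidden representation finite, and estimates of this MI fall during training. Whether the true MI falls, and where it ends, has remained open. We prove the information bottleneck hypothesis for a linear Gaussian dropout layer of width $N$ with an averaging head, placed on any sufficiently regular backbone that learns the task. Gradient flow on the unregularized cross-entropy first fits the labels while retaining irrelevant features, and then discards these features at a time of order $N\log N$. We compute the final distance to the optimal information bottleneck curve exactly as $N\to\infty$. It is a constant that depends only on the distribution of the Bayes logits. With additive noise, the same network fits equally well and keeps the irrelevant features forever. We also prove compression for stochastic gradient descent with an arbitrarily trained backbone, and at every nontrivial second-order stationary point when the head is trained too.

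## 1 Introduction

Shwartz-Ziv and Tishby (2017) proposed a description of training in terms of an input $X$, a label $Y$ and a hidden representation $Z$. The network first learns to predict $Y$. In a second, much longer phase it reduces $I(X;Z)$. It ends close to the information bottleneck (IB) curve, the optimal trade-off between $I(X;Z)$ and $I(Y;Z)$ (Tishby et al., 1999). All this is supposed to happen although the loss contains no information penalty.

For deterministic networks with continuous inputs the claim has no content, since $I(X;Z)$ is typically infinite (Amjad and Geiger, 2020). Adilova et al. (2023) found a practical setting in which it does have content: under Gaussian dropout, $I(X;Z)$ is finite. Their estimator showed compression while binning did not, and they left the hypothesis undecided. Three questions remain: i) Does training with dropout reduce the true MI? ii) If so, does this happen in a separate phase? iii) Does training end near the IB curve?

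We answer all three positively for a linear dropout layer with an averaging head. Suppose there are $K$ classes and the backbone supplies $d\ge K$ continuous features. After fitting, $I(X;Z)$ is at least $\frac d2\log N-O(1)$. At a time of order $N\log N$ it has dropped to $\frac{K-1}2\log N+O(1)$ (Theorem 4.1). The final representation minimizes $I(X;Z)-\beta I(Y;Z)$ over all stochastic encoders up to an explicit constant, with $\beta$ proportional to $N(2+\sigma^{-2})$, where $\sigma^2$ is the dropout variance (Theorem 4.2).

The first question has a positive answer more generally. Theorem 3.2 treats stochastic gradient descent (SGD) with an arbitrarily trained backbone, and includes ReLU dropout layers under a fitting condition. Theorem 3.3 treats a fully trained linear head.

## 2 Information-Theoretic Compression in Neural Networks

We write $H$ for entropy, $h$ for differential entropy and $\mathrm{KL}$ for relative entropy, all in nats. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\psi\|^2=\mathbb E[\psi(X)^2]$. Labels lie in $\{1,\dots,K\}$ with $K\ge2$. A representation is any random variable (RV) $W$ such that $Y-X-W$ is a Markov chain. Its information deficit and the IB curve are
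$$\Delta(W)=I(X;Y)-I(W;Y)=\mathbb E\,\mathrm{KL}(P_{Y|X}\|P_{Y|W}),\qquad R(\delta)=\inf\{I(X;W):\Delta(W)\le\delta\}.$$

Saxe et al. (2018) showed that compression is not universal, with linear networks among their counterexamples. Goldfeld et al. (2019) related compression under additive noise to clustering. The closest theoretical result we know is by Sakamoto and Sato (2025), who derive compression under additive noise from neural collapse driven by weight decay. Information dropout (Achille and Soatto, 2018) puts an information penalty in the loss. For plain Gaussian dropout, Adilova et al. (2026) extended the finiteness theorem to analytic activations and found empirically that low MI does not reliably accompany class-wise clustering. We know of no earlier proof that training without an explicit regularizer ends within a bounded number of nats of $R$ in the high-rate regime.

Our mechanism builds on known regularizing effects of dropout. It acts as a curvature-weighted ridge penalty (Wager et al., 2013), favors low rank in linear models with squared loss (Cavazza et al., 2018; Mianjy et al., 2018), and promotes condensation of neurons (Zhang and Xu, 2024). Chizat et al. (2025) classify its wide limits on bounded time intervals, whereas our compression phase occurs at times that grow with the width. These results do not bound MI. Multiplicative noise is scale invariant, so a unit that is negligible for the loss may still transmit a great deal of information.

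## 3 Compression in Dropout Networks

A backbone is a measurable map $b$ from inputs to $\mathbb R^m$, normalized so that $|b|\le1$. The dropout layer computes
$$f_i(x)=\varphi(a_i\cdot b(x)),\qquad Z=f(X)\circ D,\qquad D\sim\mathcal N(\mathbf 1,\sigma^2I_N),\quad 0<\sigma\le1,$$
with $D$ independent of $(X,Y)$. A head maps $Z$ to logits $\Lambda\in\mathbb R^q$. Unless stated otherwise, $q=K-1$ and the last logit is zero. We write $p(\lambda)$ for the softmax distribution, identified with its first $q$ coordinates, and $F(\lambda)=\operatorname{diag}p(\lambda)-p(\lambda)p(\lambda)^\top$. The loss is $\mathcal L=-\mathbb E\log p_Y(\Lambda)$.

Adilova et al. (2023) obtain finite MI from a logarithmic moment condition. We use its quantitative form: for some $M\ge1$ and every $i$,
$$\mathbb E\big[\,\big|\log|f_i(X)|\big|\;\mathbf 1\{f_i(X)\ne0\}\big]\le M.\tag{1}$$
Under this condition, a code that usually predicts the activations to small relative error captures almost all information in $Z$.

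**Lemma 3.1.** *Assume (1). Let $U$ be a function of $X$ and let $\hat f_1,\dots,\hat f_N$ be functions of $U$. Suppose $\mathbb P(|f_i-\hat f_i|>\gamma|\hat f_i|)\le\pi$ for all $i$, where $0<\gamma\le\frac12$ and $0<\pi\le1$. Then*
$$I(X;Z\mid U)\le 3N\gamma^2\sigma^{-2}+15N\pi\big(\sigma^{-2}+\log(M/\pi)\big).$$

The proof is in Appendix A.2.

### 3.1 Stochastic Gradient Descent

The *averaging head* splits the $N=qn$ units into $q$ blocks and sets $\Lambda_k=\frac1n\sum_{i=1}^nZ_{ki}$. In this subsection $q=K$ is also allowed. The activation is $\varphi(s)=\max(s,\alpha s)$ with $\alpha\in[0,1]$ and $\varphi'(0)=\alpha$.

SGD starts from arbitrary fixed weights. At step $t$ it draws a fresh $(X,Y,D)$ and updates
$$a_{ki}\leftarrow a_{ki}-\eta_t\big(p_k(\Lambda)-\mathbf 1\{Y=k\}\big)D_{ki}\,\varphi'(s_{ki})\,b_t(X),\qquad s_{ki}=a_{ki}\cdot b_t(X).$$
The backbone $b_t$ may depend in any way on the earlier steps, so it can have any architecture and any optimizer. With $\bar s_k$ the mean of $s_{ki}$ over block $k$, define
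$$\mu_t=(1-\alpha)\,\mathbb E\Big[\frac1n\sum_i(\bar s_Y-s_{Yi})\mathbf 1\{s_{Yi}\le0\}\Big],$$
where the sum is zero if $Y>q$. For a linear layer, $\mu_t=0$ always. For a ReLU layer, $\mu_t=0$ once every unit is active on the inputs of its own class, which is a fitting condition.

Let $I(X;Z_t)$ be the MI with the weights held at their values at step $t$. We write $\langle\cdot\rangle_T$ for the expectation over training, averaged over $t<T$ with weights proportional to $\eta_t$.

**Theorem 3.2.** *Let the step sizes be deterministic and positive, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Suppose that (1), averaged over training, holds at all steps with the same $M$, and that $\langle\mu_t\rangle_T\to0$. Then*
$$\limsup_{T\to\infty}\ \langle I(X;Z_t)\rangle_T\le q\Big(\frac12\log\frac n{\sigma^2}+\log M+7\Big).$$

The proof (Appendix A.3) shows that the spread of the weights within a block is a Lyapunov function, whatever the backbone does. The weights need not converge. For comparison, $N$ independent copies of a nonconstant activation transmit order $N$ nats.

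### 3.2 Stationary Points with a Trained Head

Now let $f=Ab$ and $\Lambda=VZ+v_0$, with $A$, $V$ and $v_0$ all trained. We call $b$ *regular* with constant $C_0\ge1$ if every $\psi=u\cdot b$ with $\|\psi\|>0$ satisfies
$$\mathbb P\big(|\psi(X)|\le\delta\|\psi\|\big)\le C_0\,\delta^{1/C_0}\qquad\text{for all }\delta>0.\tag{2}$$
For example, polynomial features of bounded degree of a log-concave input are regular with a dimension-free constant (Carbery and Wright, 2001).

**Theorem 3.3.** *Let $b$ be regular, and let the classes overlap in the sense that $\min_k\mathbb P(Y=k\mid X)\ge1/C_0$ with probability at least $1/C_0$. Let $N\ge2$, and let $(A,V,v_0)$ be any point at which $\mathcal L$ has zero gradient and positive semidefinite Hessian. Unless $VAb(X)=0$ almost surely,*
$$I(X;Z)\le C(\log N)^{K-1},$$
*where $C$ depends only on $K$, $\sigma$ and $C_0$.*

The excluded case is a constant predictor. The bound is independent of the input dimension, the backbone width and the size of the weights. The proof (Appendix A.4) shows that stationarity makes each unit an analytic function of the direction of its outgoing weights. As a result, all $N$ units lie very close to one space of polylogarithmic dimension.

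## 4 The Information Plane of Dropout Networks

We now describe the trajectory. Take the averaging head with $q=K-1$, a linear dropout layer, and the gradient flow $\dot a_{ki}=-n\nabla_{a_{ki}}\mathcal L$. The backbone $b_t$ may move continuously in time, in a way that may depend on $n$ and on the other weights.

Let $G=G(X)\in\mathbb R^q$ be the Bayes logits, so that $P_{Y|X}=p(G)$. We assume that $G$ has a bounded density and that the following hold for some $C_0\ge1$.

- **(C1) Initialization.** All $|a_{ki}(0)|\le C_0$, and the empirical covariance of $a_{11}(0),\dots,a_{1n}(0)$ is at least $I_m/C_0$.
- **(C2) The backbone learns the task.** There is a matrix $A^*$ with $|A^*|\le C_0$ such that $|G-A^*b_t(X)|\le C_0/t$ almost surely for $t\ge C_0$.
- **(C3) The backbone keeps irrelevant features.** For $t\ge C_0$, $b_t$ satisfies (2), $\mathbb E[b_tb_t^\top]\succeq I_m/C_0$, and some $d>q$ coordinates of $b_t(X)$ have a joint density bounded by $C_0$.

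Condition (C1) holds with high probability for i.i.d. uniform weights. The simplest instance of (C2) and (C3) is $b_t(x)=x$, with $X$ uniform on the unit ball of $\mathbb R^d$ and logistic labels given by a matrix of rank $q$. By (C3), the backbone alone cannot cause the compression below.

Constants may depend on $K$, $m$, $\sigma$, $C_0$ and the law of $G$, but not on $n$ or $t$.

**Theorem 4.1 (two phases).** *There is a constant $C$ such that for all $n\ge C$ and $t\ge C_0$:*

1. *(Fitting)* $\ \Delta(Z_t)\le\mathcal L_t-H(Y\mid X)\le C(t^{-2}+n^{-1})$.
2. *(Retention)* $\ I(X;Z_t)\ge\frac d2\log n-\frac{d\sigma^2t}{4n}-C$.
3. *(Compression)* $\ I(X;Z_t)\le\frac q2\log n+C$ *whenever* $t\ge Cn\log n$.

*If dropout is replaced by additive $\mathcal N(0,\sigma^2I_N)$ noise, then part 1 still holds, but $I(X;Z_t)\ge\frac d2\log n-C$ for all $t\ge C_0$.*

The proof is in Appendix A.5. The excess loss reaches order $1/n$ by time $\sqrt n$, while compression takes time $\Theta(n\log n)$. If $b_0$ is constant, then $I(X;Z_t)$ starts at zero, rises and then falls.

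To locate the endpoint, put
$$\nu=n(2+\sigma^{-2}),\qquad\Omega=\operatorname{diag}(G)F(G)\operatorname{diag}(G),\qquad\Gamma=\frac q2\log\frac{\mathbb E\operatorname{tr}\Omega}q-\frac12\mathbb E\log\det\Omega.$$

**Theorem 4.2 (distance to the IB curve).** *As $n\to\infty$, uniformly in $t\ge Cn\log n$,*
$$I(X;Z_t)=\frac q2\log\frac\nu{2\pi e}+h(G)-\sum_k\mathbb E\log|G_k|+o(1),\qquad\Delta(Z_t)=(1+o(1))\frac{\mathbb E\operatorname{tr}\Omega}{2\nu},$$
*and*
$$I(X;Z_t)-R(\Delta(Z_t))=\Gamma+o(1).$$
*Moreover, for $\beta=N(2+\sigma^{-2})/\mathbb E\operatorname{tr}\Omega$,*
$$I(X;Z_t)-\beta I(Y;Z_t)=\inf_W\big[I(X;W)-\beta I(Y;W)\big]+\Gamma+o(1).$$

The proof is in Appendix A.6. The gap $\Gamma$ depends neither on the backbone nor on the dropout variance. It has a simple origin. An optimal encoder blurs $G$ with covariance proportional to $F(G)^{-1}$, whereas dropout blurs it with covariance proportional to $\operatorname{diag}(G)^2$.

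**Example 4.3.** Let $K=2$ and let $G$ be uniform on $[-a,a]$. As $a\to0$, the gap tends to $1-\frac12\log3\approx0.45$ nats.

## 5 Discussion

In the setting of Section 4, the IB description of training is correct up to $\Gamma$ nats, and width and dropout variance together select the trade-off parameter. Compression occurs under gradient flow, so it does not need the diffusion of SGD to which it was originally attributed. Its cause is that the variance of multiplicative noise depends on how a logit is shared among the units.

The results also bear on the closing questions of Adilova et al. (2023). The compression is geometric, since the activations approach a $q$-dimensional subspace. It is not class-wise clustering, because the class-conditional laws of the activations continue to overlap. It is also not needed for low risk: the network with additive noise has the same risk up to $O(t^{-2}+n^{-1})$ and keeps the irrelevant features.

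There are three limitations. The two phases and the endpoint are proved for a linear dropout layer with an averaging head, and learning of the backbone is assumed there. ReLU dropout layers are covered only by Theorem 3.2, under its fitting condition. Finally, training and MI refer to the same distribution, so we make no claim about finite-sample generalization.

## A Appendix

### A.1 Standard Facts

Throughout, $\varepsilon=\sigma^2/n$, and the positive constants $c,C$ may change from line to line.

**(F1)** An integer-valued RV $L$ satisfies $H(L)\le2+\log(1+\mathbb E|L|)$. This follows by coding the sign and comparing $|L|$ with a geometric RV.

**(F2)** Let $P_u=\mathcal N(u,\sigma^2u^2)$. If $r=f/u\ge\frac12$, then
$$\mathrm{KL}(P_f\|P_u)=\frac{(r-1)^2}{2\sigma^2}+\frac{r^2-1}2-\log r\le3\sigma^{-2}(r-1)^2.$$

**(F3)** Gaussian integration by parts gives $\mathbb E[D_i\psi(D)]=\mathbb E\psi(D)+\sigma^2\mathbb E\,\partial_i\psi(D)$.

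**(F4)** For $q=K-1$ we have $0\prec F\preceq I$. The divergence $\mathrm{KL}(p(g)\|p(g+v))$ is the Bregman divergence of the log-partition function. It is convex in $v$, is at most $|v|^2/2$, and equals $\frac12v^\top F(g)v+O(|v|^3)$ uniformly. On compact sets it is at least $c|v|^2$.

**(F5)** If $W_j\to W$ in $L^2$, then $\limsup h(W_j)\le h(W)$. This is lower semicontinuity of relative entropy with respect to a Gaussian.

**(F6)** Let $U$ take values in a finite set $\mathcal U$, and let the laws of $(U,Z)$ and $(U,Z')$ be within total variation distance $\tau\le1$. Then $|I(U;Z)-I(U;Z')|\le\tau\log(e|\mathcal U|/\tau)$. Indeed, both laws are mixtures with a common component of weight $1-\tau$, and revealing the mixture label lowers the conditional entropy of $U$ by at most $\tau\log(e/\tau)$.

### A.2 Proof of Lemma 3.1

The $Z_i$ are conditionally independent given $X$, so $I(X;Z\mid U)\le\sum_iI(X;Z_i\mid U)$. Fix $i$. Call an input bad if $|f_i-\hat f_i|>\gamma|\hat f_i|$, and let $\pi_i\le\pi$ be the probability of this event.

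Let $S$ record whether the input is bad. On bad inputs, let it also record $\operatorname{sgn}f_i\in\{-1,0,1\}$ and $L=\lfloor\log|f_i|\rfloor$, with $L=0$ if $f_i=0$. Since $\mathbb E[|L|\mid\text{bad}]\le1+M/\pi_i$, (F1) gives
$$H(S)\le\pi_i\Big[\log\frac e{\pi_i}+\log3+2+\log\frac{3M}{\pi_i}\Big]\le\pi_i\Big(6+2\log\frac M{\pi_i}\Big)\le\pi\Big(6+2\log\frac M\pi\Big).$$

Define $u=\hat f_i$ on good inputs and $u=e^L\operatorname{sgn}f_i$ on bad inputs. This is a function of $(U,S)$, so
$$I(X;Z_i\mid U,S)\le\mathbb E\,\mathrm{KL}(P_{f_i}\|P_u).$$
If $u=0$, then $f_i=0$ and the divergence vanishes. Otherwise $|f_i/u-1|\le\gamma$ on good inputs and $f_i/u\in[1,e]$ on bad inputs. By (F2), the expectation is at most $\sigma^{-2}(3\gamma^2+9\pi)$. Adding $H(S)$ and summing over $i$ proves the lemma. ∎

### A.3 Proof of Theorem 3.2

**A Lyapunov function.** Let $\bar a_k$ be the mean weight of block $k$, and put $\Phi_t=\frac1n\sum_{k,i}|a_{ki}-\bar a_k|^2$. Write the update as $a_{ki}\leftarrow a_{ki}-\eta_t\chi_{ki}b_t(X)$. Then
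$$\Phi_{t+1}\le\Phi_t-\frac{2\eta_t}n\sum_{k,i}(s_{ki}-\bar s_k)\chi_{ki}+\frac{\eta_t^2}n\sum_{k,i}\chi_{ki}^2,\qquad\mathbb E\chi_{ki}^2\le2.$$
Put $r_k=\mathbb E_D\,p_k(\Lambda)-\mathbf 1\{Y=k\}$ and $w_k=\mathbb E_D[p_k(\Lambda)(1-p_k(\Lambda))]$. By (F3),
$$\mathbb E_D\,\chi_{ki}=\varphi'(s_{ki})\,(r_k+\varepsilon w_kf_{ki}).\tag{3}$$
Let $\operatorname{cov}_k$ and $\operatorname{var}_k$ denote empirical covariance and variance over block $k$. Then
$$\frac1n\sum_i(s_{ki}-\bar s_k)\,\mathbb E_D\chi_{ki}=r_k\operatorname{cov}_k(s,\varphi'(s))+\varepsilon w_k\operatorname{cov}_k(s,\varphi(s)\varphi'(s)).$$

The first covariance is nonnegative because $\varphi'$ is nondecreasing. It equals $\frac{1-\alpha}n\sum_i(\bar s_k-s_{ki})\mathbf 1\{s_{ki}\le0\}$. Since $r_k\ge-\mathbf 1\{Y=k\}$, the first terms have total expectation at least $-\mathbb E\mu_t$.

For the second covariance, note that $\varphi(s)\varphi'(s)=\int_0^s\varphi'^2$. The Cauchy–Schwarz inequality gives
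$$(s-s')\big(\varphi(s)\varphi'(s)-\varphi(s')\varphi'(s')\big)\ge(\varphi(s)-\varphi(s'))^2,$$
so this covariance is at least $\operatorname{var}_k(f)$. Taking expectations and telescoping,
$$\theta_T:=\Big\langle\mathbb E_X\sum_kw_k\operatorname{var}_k(f)\Big\rangle_T\le\frac{\Phi_0+2q\sum_{t<T}\eta_t^2}{2\varepsilon\sum_{t<T}\eta_t}+\frac{\langle\mu_t\rangle_T}\varepsilon\longrightarrow0.$$

**Relative agreement of the units.** Draw a step $t<T$ with probability proportional to $\eta_t$, and let $\Xi$ be the state of the whole network at that step. Probabilities now refer to $\Xi$ and an independent $X$. Set $\gamma=\sqrt\varepsilon/2$, and let $\mathcal B$ be the event that $|f_{ki}-f_{k1}|>\frac\gamma3|f_{k1}|$ for some $k,i$.

Fix $\rho>0$. By (1), all nonzero $|f_{ki}|$ lie in $[e^{-\rho},e^\rho]$, except with probability $NM/\rho$. When they do, every $w_k$ is bounded below, because it is a continuous positive function of the vector $f$. If $\mathcal B$ also occurs, then some $|f_{ki}-f_{k1}|\ge\frac\gamma3e^{-\rho}$, whether or not $f_{k1}=0$.

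On this intersection, $\sum_kw_k\operatorname{var}_k(f)\ge c_\rho$ for some $c_\rho>0$ independent of $T$. Hence $\mathbb P(\mathcal B)\le NM/\rho+\theta_T/c_\rho$. Letting $T\to\infty$ and then $\rho\to\infty$ shows $\mathbb P(\mathcal B)\to0$.

**Coding.** Let $U_k$ consist of $\operatorname{sgn}f_{k1}$ and $L_k=\lfloor\frac4\gamma\log|f_{k1}|\rfloor$, with $L_k=0$ if $f_{k1}=0$. By (F1),
$$H(U_k)\le\log3+2+\log(10M/\sqrt\varepsilon).$$
Set $\hat f_{ki}=e^{\gamma L_k/4}\operatorname{sgn}f_{k1}$. Since $e^{\gamma/4}\le1+\gamma/3$, we have $|f_{ki}-\hat f_{ki}|\le\gamma|\hat f_{ki}|$ outside $\mathcal B$. Lemma 3.1, applied with input $(\Xi,X)$ and code $(\Xi,U_1,\dots,U_q)$, gives
$$\langle I(X;Z_t)\rangle_T=I(X;Z\mid\Xi)\le\sum_kH(U_k)+\frac{3q}4+o(1).$$
The claim follows because $\log30+2+\frac34<7$. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal H=\{u\cdot b\}\subset L^2(P_X)$, and let $e_Y\in\mathbb R^q$ be the indicator vector of $Y$, with $e_K=0$. With $\Lambda$ evaluated at the stationary point, define for $\theta\in\mathbb R^q$ an operator $\mathcal T(\theta)$ on $\mathcal H$ and an element $\rho(\theta)\in\mathcal H$ by
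$$\langle\mathcal T(\theta)\psi,\chi\rangle=\mathbb E\big[\theta^\top F(\Lambda)\theta\;\psi\chi\big],\qquad\langle\rho(\theta),\chi\rangle=-\sigma^{-2}\,\mathbb E\big[\theta\cdot(p(\Lambda)-e_Y)\,\chi\big].$$
Thus $\mathcal T$ is self-adjoint and quadratic in $\theta$, and $\rho$ is linear in $\theta$.

**The operator is well conditioned.** For fixed $V$, the loss is convex in $(A,v_0)$. Stationarity therefore implies $\mathcal L\le\log K$, the value at $(A,v_0)=0$.

On the set where the classes overlap, the expected loss given $(X,\Lambda)$ is at least $|\Lambda|_\infty/C_0$. By Markov's inequality, the event $|\Lambda|_\infty\le2C_0^2\log K$ has probability at least $1/(2C_0)$. On this event $F(\Lambda)\succeq cI$. By (2), $|\psi|\ge c\|\psi\|$ outside an event of probability $1/(4C_0)$. Hence, for some $c_1=c_1(K,C_0)\in(0,1)$,
$$c_1I\preceq\mathcal T(\theta)\preceq I\qquad\text{whenever }|\theta|=1.$$

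**The stationarity equation.** Let $v_i$ be the $i$-th column of $V$. By (F3), $\nabla_{a_i}\mathcal L=0$ reads
$$\mathcal T(v_i)f_i=\rho(v_i).\tag{4}$$

We claim that no $v_i$ vanishes. If $v_i=0$, the loss does not depend on $a_i$, so the $(a_i,a_i)$ block of the Hessian is zero. Positive semidefiniteness forces the $(v_i,a_i)$ block to vanish as well. Since $\Lambda$ does not involve $D_i$, that block is $\mathbb E[(p(\Lambda)-e_Y)b^\top]$. Thus $\rho\equiv0$, and (4) gives $f_j=0$ whenever $v_j\ne0$. Then $VAb=0$, which was excluded.

**Approximation by a small subspace.** We use a Neumann series, as in the low-rank approximation of parametric elliptic equations (Bachmayr and Cohen, 2017). For $J\ge1$ let
$$Q_J(\theta)=\sum_{j=0}^{J-1}|\theta|^{2(J-1-j)}\big(|\theta|^2I-\mathcal T(\theta)\big)^j\rho(\theta).$$
This is a homogeneous polynomial of degree $2J-1$ in $q$ variables, with coefficients in $\mathcal H$. Its coefficients span a space $\mathcal E$ of dimension $\ell\le(2J)^{q-1}$.

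For $\theta_i=v_i/|v_i|$ and $u_i=|v_i|f_i$, equation (4) gives $u_i-Q_J(\theta_i)=(I-\mathcal T(\theta_i))^Ju_i$. Therefore
$$\operatorname{dist}(f_i,\mathcal E)\le e^{-c_1J}\|f_i\|\qquad\text{for all }i.$$

**Coding.** Discard units with $f_i=0$ and rescale the others to $\|f_i\|=1$. This leaves the MI unchanged, and (2) then gives (1) with $M\le C$.

Put $B=2C_0$ and $J=\lceil(B+3)c_1^{-1}\log N\rceil$. Let $\psi_1,\dots,\psi_\ell$ be an orthonormal basis of $\mathcal E$, and let $U_j$ be $\psi_j(X)$ rounded to a grid of spacing $N^{-B-3}/\sqrt\ell$. By (F1),
$$H(U)\le C\ell\log N\le C(\log N)^q.$$
The predictions $\hat f_i=\sum_j\langle f_i,\psi_j\rangle U_j$ satisfy $\|f_i-\hat f_i\|\le2N^{-B-3}$. By Chebyshev's inequality and (2), outside probability $CN^{-2}$ we have both $|f_i-\hat f_i|\le N^{-B-2}$ and $|f_i|\ge2N^{-B}$. Lemma 3.1 with $\gamma=N^{-2}$ and $\pi=\min(1,CN^{-2})$ gives $I(X;Z\mid U)\le C$. Adding $H(U)$ proves the theorem. ∎

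### A.5 Proof of Theorem 4.1

Let $e_{ki}=a_{ki}-\bar a_k$, let $\bar A$ have rows $\bar a_k$, and put $g=\bar Ab_t(X)$. By (3), the flow is
$$\dot e_{ki}=-\varepsilon\,\mathbb E[w_kb_tb_t^\top]\,e_{ki},\qquad\dot{\bar a}_k=-\mathbb E\big[(p_k(\Lambda)-p_k(G)+\varepsilon w_kg_k)\,b_t\big].\tag{5}$$
Since $0<w_k\le\frac14$, the solution operator of the first equation has singular values in $[e^{-\varepsilon t/4},1]$. Thus $|e_{ki}|\le2C_0$, and the empirical covariance $\Sigma_t$ of the weights in the first block satisfies
$$\Sigma_t\succeq C_0^{-1}e^{-\varepsilon t/2}I_m.\tag{6}$$

**The block means.** Put $\Theta=\bar A-A^*$ and
$$\Psi_t(\Theta)=\mathbb E\,\mathrm{KL}\big(p(A^*b_t)\,\|\,p((A^*+\Theta)b_t)\big).$$
Given $X$, the logits have mean $g$ and variances at most $C\varepsilon(1+|\Theta|^2)$. A second-order expansion of $p$, together with (C2), gives for $t\ge C_0$
$$\dot\Theta=-\nabla\Psi_t(\Theta)+O\big(\varepsilon(1+|\Theta|^2)+t^{-1}\big).$$
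The function $\Psi_t$ is convex and vanishes at zero. By (F4) and (C3), it is at least $c_2|\Theta|^2$ for $|\Theta|\le1$. Hence $\langle\nabla\Psi_t,\Theta\rangle\ge\Psi_t\ge c_2\min(|\Theta|^2,|\Theta|)$, and
$$\frac d{dt}|\Theta|\le-c_2\min(|\Theta|,1)+C_2\varepsilon(1+|\Theta|^2)+C_2/t.$$

Choose a constant $t_1\ge C_0$ with $C_2/t_1\le c_2/4$. By (5), $|\Theta|$ is bounded on $[0,t_1]$ by a constant $R_0\ge1$. For large $n$ we have $C_2\varepsilon(1+R_0^2)\le c_2/4$, so $|\Theta|$ never exceeds $R_0$. We may therefore replace $\min(|\Theta|,1)$ by $|\Theta|/R_0$, and Grönwall's inequality gives $|\Theta|\le C(\varepsilon+1/t)$.

All activations are thus bounded by a constant, which implies $w_k\ge c$. Using (C2), (C3) and (5), for $t\ge C_0$,
$$|g-G|\le C(\varepsilon+1/t)\quad\text{almost surely},\qquad|e_{ki}|\le Ce^{-c\varepsilon t}.\tag{7}$$

**Fitting.** Since $H(Y\mid Z_t)\le\mathcal L_t$, (F4) and (7) give
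$$\Delta(Z_t)\le\mathcal L_t-H(Y\mid X)=\mathbb E\,\mathrm{KL}(p(G)\|p(\Lambda))\le\tfrac12\mathbb E|\Lambda-G|^2\le C(t^{-2}+\varepsilon).$$

**Retention.** Let $A_1\in\mathbb R^{n\times m}$ be the weight matrix of the first block, so that $A_1^\top A_1\succeq n\Sigma_t$. Given $X$, the least-squares estimate $\hat b=(A_1^\top A_1)^{-1}A_1^\top Z_{1\cdot}$ has mean $b_t(X)$. By (6), its covariance is at most
$$C\sigma^2(A_1^\top A_1)^{-1}\preceq C\varepsilon e^{\varepsilon t/2}I_m.$$
Let a prime denote restriction to the $d$ coordinates in (C3). The Gaussian maximum entropy bound yields
$$I(X;Z_t)\ge h(b_t')-h(b_t'-\hat b')\ge-\log C_0-\frac d2\log\big(C\varepsilon e^{\varepsilon t/2}\big),$$
which is part 2. Part 3 follows from (9) below, whose proof uses only (7) and the assumptions.

**Additive noise.** All units of a block now receive the same gradient, so the $e_{ki}$ and $\Sigma_t$ are constant. The means follow (5) without the term $\varepsilon w_kg_k$, and the logits have conditional variance $\varepsilon$. The fitting argument is unchanged, and the retention argument holds without the factor $e^{\varepsilon t/2}$. ∎

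### A.6 Proof of Theorem 4.2

The formulas for $I(X;Z_t)$ and $R$ are of the types studied by Clarke and Barron (1994) and by Linder and Zamir (1999). We prove them directly, because we need uniformity along the trajectory and assume no smoothness of the density of $G$. Write
$$I_n=\frac q2\log\frac\nu{2\pi e}+h(G)-\sum_k\mathbb E\log|G_k|,\qquad\Delta_n=\frac{\mathbb E\operatorname{tr}\Omega}{2\nu}.$$
By (C2), $G$ takes values in a closed ball $\mathcal G$. Its density is bounded, so all these terms are finite.

**Step 1: comparison with an ideal layer.** Let $B=2C_0$. For $t\ge Cn\log n$ with $C$ large, (7) gives $|f_{ki}-g_k|\le n^{-B-3}$ and $|g-G|\le C/n$. In particular, $\|g_k\|$ and $\|f_{ki}\|$ lie in $[c,C]$. By (2), condition (1) holds with $M\le C$, and $\mathbb P(\min_k|g_k|\le2n^{-B})\le Cn^{-2}$.

Define $Z'_{ki}=g_kD_{ki}$ and $Z^*_{ki}=G_kD_{ki}$. By (F2) and Pinsker's inequality,
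$$\mathrm{TV}\big((X,Z_t),(X,Z')\big)\le Cn^{-2},\qquad\mathrm{TV}\big((X,Z'),(X,Z^*)\big)\le Cn^{-1/4}.\tag{8}$$
For the second bound, we discard the event $\min_k|G_k|\le n^{-1/4}$, outside which the conditional divergence is $O(n^{-1/2})$.

Let $U$ be $g$ rounded to a grid of spacing $n^{-B-3}$. It takes polynomially many values. Lemma 3.1 with $\gamma=2n^{-3}$ and $\pi=Cn^{-2}$ gives $I(X;Z_t\mid U)=o(1)$. By (8), (F6) and data processing,
$$I(X;Z_t)\le I(U;Z^*)+o(1)\le I(G;Z^*)+o(1).$$

**Step 2: upper bound on the MI.** Let $D_k\in\mathbb R^n$ be the mask of block $k$, and put
$$\omega_k=D_k/|D_k|,\qquad\zeta_k=\log|D_k|-\tfrac12\log(n(1+\sigma^2)),\qquad S_k=\operatorname{sgn}G_k,\qquad\vartheta_k=\log|G_k|.$$
Then $Z^*$ is a function of $(S,\omega,\vartheta+\zeta)$, and $(\omega,\zeta)$ is independent of $G$. Hence
$$I(G;Z^*)\le H(S)+h(\vartheta+\zeta\mid S)-\sum_kh(\zeta_k\mid\omega_k).$$

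Given $\omega_k$, the log-density of $\zeta_k$ is $n\zeta_k-|D_k-\mathbf 1|^2/(2\sigma^2)$ up to a constant. Writing $D_{ki}=1+\sigma\xi_i$, its derivative is $\sum_i(1-\xi_i^2-\xi_i/\sigma)$, which has second moment $\nu$. Stam's inequality (1959) states that a real RV with Fisher information $\mathcal J$ has entropy at least $\frac12\log(2\pi e/\mathcal J)$. With Jensen's inequality, it gives $h(\zeta_k\mid\omega_k)\ge\frac12\log(2\pi e/\nu)$.

Next, $\zeta_k\to0$ in probability. We have $\mathbb Ee^{2\zeta_k}=1$, and $\mathbb Ee^{-2\zeta_k}$ is bounded by comparison with a central chi-square variable. So $\zeta\to0$ in $L^2$, and (F5) applies conditionally on $S$. Since $H(S)+h(\vartheta\mid S)=h(G)-\sum_k\mathbb E\log|G_k|$, we obtain
$$I(X;Z_t)\le I_n+o(1).\tag{9}$$

**Step 3: upper bound on the deficit.** For $z\in\mathbb R^n$ with sample mean $\bar z$ and sample standard deviation $\hat s(z)$, define
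$$\kappa(z)=\frac{\sigma^{-2}\bar z+2\operatorname{sgn}(\bar z)\,\hat s(z)/\sigma}{\sigma^{-2}+2}.$$
Then $\kappa(az)=a\kappa(z)$ for all real $a$. The variables $\bar D_k$ and $\hat s(D_k)/\sigma$ are independent. Their means are $1$ and $1+O(1/n)$, and their variances are $\sigma^2/n$ and $(1+o(1))/(2n)$. Also, $\bar D_k>0$ except with exponentially small probability. Hence $\kappa(D_k)-1$ has mean $O(1/n)$, second moment $(1+o(1))/\nu$ and fourth moment $O(n^{-2})$.

Let $\hat G_k$ be $\kappa$ applied to block $k$ of $Z_t$, clipped at $\pm(1+\max_{g\in\mathcal G}|g|)$. We claim that $\mathbb E|\hat G-G|^3=O(n^{-3/2})$ and that, for every continuous positive semidefinite matrix function $Q$ on $\mathcal G$,
$$\nu\,\mathbb E\big[(\hat G-G)^\top Q(G)(\hat G-G)\big]\le\mathbb E\sum_kG_k^2\,Q_{kk}(G)+o(1).\tag{10}$$
Both integrands are bounded, so by (8) replacing $Z_t$ with $Z'$ changes the expectations by $O(n^{-2})$. Under $Z'$, clipping has probability $O(n^{-2})$. The unclipped error is $G_k(\kappa(D_k)-1)$ plus a term of order $1/n$ in $L^4$. The blocks are independent, so the claims follow from the moments above.

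Now $\Delta(Z_t)\le\mathbb E\,\mathrm{KL}(p(G)\|p(\hat G))$. By (F4) and (10) with $Q=F$,
$$\Delta(Z_t)\le(1+o(1))\Delta_n.\tag{11}$$

**Step 4: a lower bound for all representations.** Fix $\lambda>0$. Let $Q$ be either zero, or continuous and positive definite on $\mathcal G$. We show that as $\beta\to\infty$, uniformly over representations $W$ and estimators $\hat G=\hat G(W)$,
$$\begin{aligned}&I(X;W)+\beta\lambda\,\Delta(W)+\frac\beta2\mathbb E\big[(\hat G-G)^\top Q(G)(\hat G-G)\big]\\&\qquad\ge h(G)+\frac12\mathbb E\log\det\big(\lambda F(G)+Q(G)\big)+\frac q2\log\frac\beta{2\pi}-o(1).\end{aligned}\tag{12}$$

The distribution $P_{Y|W}$ lies in the convex hull of $p(\mathcal G)$. It therefore equals $p(\tilde g)$, with $\tilde g=\tilde g(W)$ in a fixed compact set. Let $\varrho(g\mid W)$ be the probability density on $\mathcal G$ proportional to
$$\sqrt{\det(\lambda F(g)+Q(g))}\;\exp\Big(-\beta\lambda\,\mathrm{KL}(p(g)\|p(\tilde g))-\frac\beta2(g-\hat G)^\top Q(g)(g-\hat G)\Big).$$

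We bound its normalizer. By (F4), the region $|g-\tilde g|>\beta^{-1/3}$ contributes $O(e^{-c\beta^{1/3}})$. On the remaining region, expand the divergence and freeze $F$ and $Q$ at any one point of the region. This changes the determinant and both quadratic forms by factors $1+o(1)$, uniformly. The Gaussian integral of a sum of two quadratic forms is largest when their centers coincide. Hence the normalizer is at most $(1+o(1))(2\pi/\beta)^{q/2}$.

The variational inequality $I(X;W)\ge I(G;W)\ge h(G)+\mathbb E\log\varrho(G\mid W)$ (Barber and Agakov, 2003) now gives (12).

**Step 5: the bounds (9) and (11) are exact.** Fix $\lambda<1/(1+\max_{g\in\mathcal G}|g|^2)$ and $\tau\in(0,1]$. Then
$$Q(g)=\operatorname{diag}\big((g_k^2+\tau)^{-1}\big)-\lambda F(g)$$
is positive definite on $\mathcal G$. Apply (12) with $W=Z_t$, $\beta=\nu$ and the estimator from Step 3. By (10), the third term on the left is at most $\frac q2-\lambda\nu\Delta_n+o(1)$. Letting $n\to\infty$ and then $\tau\to0$ yields
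$$\big(I(X;Z_t)-I_n\big)+\lambda\nu\big(\Delta(Z_t)-\Delta_n\big)\ge-o(1).$$
By (9) and (11), each summand is at most $o(1)$, so both tend to zero. Since $\nu\Delta_n$ is a positive constant, this proves the first two formulas of the theorem.

**Step 6: the IB curve.** Put $c_G=h(G)+\frac12\mathbb E\log\det F(G)$. Consider $W_\beta=G+\beta^{-1/2}F(G)^{-1/2}\xi$, with $\xi$ an independent standard Gaussian vector. By (F5) and (F4),
$$I(X;W_\beta)\le c_G+\frac q2\log\frac\beta{2\pi e}+o(1),\qquad\Delta(W_\beta)\le(1+o(1))\frac q{2\beta}.$$
Inequality (12) with $Q=0$ and $\lambda=1$ supplies the matching lower bound, so
$$\inf_W\big[I(X;W)+\beta\Delta(W)\big]=c_G+\frac q2\log\frac\beta{2\pi}+o(1).\tag{13}$$
Taking $\beta=(1+o(1))\,q/(2\delta)$ in both bounds gives, as $\delta\to0$,
$$R(\delta)=c_G+\frac q2\log\frac q{4\pi e\delta}+o(1).$$
Since $\det\Omega=\det F(G)\prod_kG_k^2$, Step 5 yields
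$$I(X;Z_t)-R(\Delta(Z_t))=\frac q2\log\frac{\mathbb E\operatorname{tr}\Omega}q-\frac12\mathbb E\log\det\Omega+o(1)=\Gamma+o(1).$$

Finally, the value of $\beta$ in the theorem is $q/(2\Delta_n)$. Thus $I(X;Z_t)+\beta\Delta(Z_t)=I_n+\frac q2+o(1)$, which exceeds (13) by $\Gamma+o(1)$. Subtracting $\beta I(X;Y)$ from both sides proves the last formula. ∎
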